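# THE NOISE FLOOR OF SWITCHING: TIGHT PARTICIPATION AND ROUND BOUNDS FOR CONSTRAINED FEDERATED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $m$ clients report the constraint in each of $T$ rounds, the guarantee for FedSGM contains a term of order $\sigma\sqrt{\log T/m}$. We determine how far any change of the switching rule can reduce it. We consider convex Lipschitz problems whose local constraints differ from their mean by at most $\sigma$, in the worst case over the population size. A rule is a fixed map from the current round's constraint reports to bounded weights on the objective and constraint gradients. Step sizes obey the usual square-sum bound.

For fixed $\sigma$ and unlimited rounds, the best accuracy is $\Theta(\sigma\sqrt{\log m/m})$ for convex weights, which include hard and soft switching. It is $\Theta(\sigma\log m/m)$ for nonnegative weights and $\exp(-(\pi+o(1))\sqrt m)$ for signed weights. We also find the number of rounds that these improvements cost, up to constants in the exponent. In particular, with polynomially many rounds, no such rule improves the FedSGM sampling term by more than a constant factor. The lower bounds allow any number of local steps and any averaging of the iterates. The matching rules use one local step, no compression, and independently sampled update clients.

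## 1 INTRODUCTION

Consider $n$ clients that jointly solve

$$w^*\in\arg\min_{w\in\mathcal X}\Big\{f(w):=\tfrac1n\sum_{j=1}^n f_j(w)\quad\text{s.t.}\quad g(w):=\tfrac1n\sum_{j=1}^n g_j(w)\le0\Big\}.\tag{1}$$

In FedSGM [1], the server collects $g_j(w_t)$ from $m$ sampled clients and chooses weights $(a,b)$. Clients then descend along $a\nabla f_j+b\nabla g_j$. Hard switching picks $(1,0)$ or $(0,1)$, and soft switching interpolates between them. Under partial participation, the error bound for hard switching is a vanishing optimization term plus a sampling term of order $\sigma\sqrt{\log T/m}$. This raises **three questions**.

• **Is the sampling term necessary?** Its logarithm comes from a union bound, so it could be a loss in the analysis.

• **Can another rule do better?** Soft switching is analyzed in [1] only under full participation, and many other maps from reports to weights are possible.

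• **Can rounds replace clients?** A server with too few clients might compensate by running longer.

**Limitations of existing results.** Analyses of stochastic switching give sufficient batch sizes of order $\epsilon^{-2}$, up to logarithms [2, 3]. Upadhyay et al. [4] highlight the non-vanishing error of hard switching and remove it by carrying a constraint estimate across rounds. These results do not determine what switching can achieve without that memory. Appendix C discusses further related work.

**Contributions.** Normalize the Lipschitz constant and the diameter to one, let $\epsilon\ll\sigma\le1$, and put $L=\log(1/\epsilon)$. In the model of Section 2 we prove the following.

| Weights | Least $m$ for accuracy $\epsilon$ | Best accuracy ($\sigma$ fixed, $m\to\infty$) | Rounds when $m=\sigma^2L/(K\epsilon^2)$ |
|---|---|---|---|
| Convex | $\Theta(\sigma^2L/\epsilon^2)$ | $\Theta(\sigma\sqrt{\log m/m})$ | $\infty$ |
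| Nonnegative | $\Theta(\sigma L/\epsilon)$ | $\Theta(\sigma\log m/m)$ | $\epsilon^{-\Theta(K)}$ |
| Signed | $\Theta(L\log(\sigma/\epsilon))$ | $e^{-(\pi+o(1))\sqrt m}$ | $\epsilon^{-\Theta(\log^2K)}$ |

The last column assumes that $K$ exceeds a constant. Its finite entries also assume that $m$ exceeds a constant multiple of the row's threshold.

1. **Three participation thresholds.** Dropping the normalization $a+b=1$ reduces the required participation almost quadratically. Allowing negative weights reduces it to a squared logarithm, with sharp constant $1/\pi^2$.
2. **The price in rounds.** The trade-offs have matching upper and lower bounds. They show that the participation level required in [1] is optimal for polynomially many rounds.
3. **A small example.** Hard and soft switching, with any tuning, already meet their floor on $n=2m$ affine clients.

## 2 PROBLEM SETUP AND PRELIMINARIES

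**Notation.** The letters $c,C$ denote small and large positive absolute constants, which may change between uses. We write $\Pi_{\mathcal X}$ for projection, $\nabla$ for a subgradient, and $\mathrm{clip}_M$ for projection onto $[-M,M]$. A point $w\in\mathcal X$ is an *$\epsilon$-solution* if $f(w)-f(w^*)\le\epsilon$ and $g(w)\le\epsilon$.

**Assumption 1.** *All $f_j,g_j:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz. The set $\mathcal X$ is convex and compact, has diameter at most $1$, and contains a feasible point.*

**Assumption 2.** *For a known $\sigma\in(0,1]$, we have $|g_j(w)-g(w)|\le\sigma$ for all $j$ and $w$.*

For Lipschitz constant $G$ and diameter $D$, measure $\epsilon$ and $\sigma$ in units of $GD$. By Hoeffding's inequality [5], Assumption 2 implies the sub-Gaussian condition of [1].

A *switching rule* is a measurable, possibly randomized, map $\Phi=(a,b):\mathbb R^m\to\mathbb R^2$ with $|a|+|b|\le1$. We distinguish three classes:

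- $\mathrm{cvx}$: $a,b\ge0$ and $a+b=1$;
- $+$: $a,b\ge0$;
- $\pm$: no sign restriction.

**Algorithm 1** (FedSGM with a general rule). Start at $w_0\in\mathcal X$. For $t=0,\dots,T-1$:

1. Sample $m$ distinct clients uniformly, in random order, and collect their values $g_j(w_t)$.
2. Apply $\Phi$ to these values, with fresh randomness, to obtain $(a_t,b_t)$.
3. Choose the update cohort. It is either the same $m$ clients (*shared*) or an independent uniform sample of a fixed size between $1$ and $m$ (*independent*).
4. Each update client takes $E$ steps of size $\eta_t/E$ from $w_t$ along $-(a_t\nabla f_j+b_t\nabla g_j)$.
5. Let $w_{t+1}$ be the projection onto $\mathcal X$ of the average of the final local models.

The cohort option and the step sizes $\eta_t\ge0$ are fixed in advance, with

$$\sum_{t<T}\eta_t^2\le1.\tag{2}$$

The step sizes in [1, Theorem 1] satisfy (2). We omit compression because the identity map is a contractive compressor for every accuracy parameter. Our lower bounds therefore also constrain guarantees stated for all such compressors.

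A run *succeeds* if the convex hull of $w_0,\dots,w_T$ contains an $\epsilon$-solution. Failure thus rules out the last iterate, the best iterate, and every weighted average. Our upper bounds produce an explicit output.

For a class $\mathcal R$, let $T_{\mathcal R}(m,\epsilon)$ be the least $T\geq1$ with the following property. For every $n\ge m$, some configuration of Algorithm 1 with a rule in $\mathcal R$ succeeds with probability at least $1/2$ on every $n$-client instance and starting point. The configuration may depend on $n,m,T,\epsilon,\sigma$. If no such $T$ exists, set $T_{\mathcal R}=\infty$. The *floor* of the class is

$$\epsilon_{\mathcal R}(m):=\inf\{\epsilon:T_{\mathcal R}(m,\epsilon)<\infty\}.$$

## 3 THE LIMITS OF SWITCHING

### 3.1 CLIENTS VERSUS ROUNDS

**Theorem 1 (Trade-off).** *Consider Algorithm 1 under Assumptions 1 and 2 and condition (2). Let $\epsilon\le c\sigma$, $L=\log(1/\epsilon)$, and $K=\sigma^2L/(m\epsilon^2)$. If $K\le c$, then $T_{\rm cvx}\le\epsilon^{-C}$. If $K\ge C$, the following hold.*

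• ***Convex weights:*** *$T_{\rm cvx}=\infty$.*

• ***Nonnegative weights:*** *$T_+=\infty$ if $m\le c\sigma L/\epsilon$, and $\log T_+=\Theta(KL)$ if $m\ge C\sigma L/\epsilon$.*

• ***Signed weights:*** *$T_\pm=\infty$ if $m\le cL\log(\sigma/\epsilon)$, and $\log T_\pm=\Theta(L\log^2K)$ if $m\ge CL\log(\sigma/\epsilon)$.*

*The lower bounds hold with $d=1$, for every $E$, both cohort options, and every $n\ge C(m^2T^2+\sigma^2/\epsilon^2)$. The upper bounds use $E=1$ and an independent cohort, which may be a single client.*

The case $K\le c$ is known [1] and is included for comparison. Proofs are in Appendix B. We first describe the consequences.

**Polynomially many rounds**, i.e., $T\le\epsilon^{-p}$ with $p\ge1$ fixed: The signed bound forces $K\le e^{C\sqrt p}$. Every rule therefore has $\epsilon=\Omega_p(\sigma\sqrt{\log T/m})$. In this regime the sampling term of [1] is optimal, including its logarithm.

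**Longer runs with nonnegative weights:** The relation $\log T\asymp KL$ reads

$$\epsilon\asymp\frac{\sigma\log(1/\epsilon)}{\sqrt{m\log T}}.$$

The factor $\sqrt{\log T}$ now appears in the denominator. Accuracy improves in this way until it reaches order $\sigma L/m$.

**Longer runs with signed weights:** For $\sigma=1$ and $m\approx1/\epsilon$, every nonnegative rule fails. A signed rule succeeds in $\exp(\Theta(L^3))$ rounds, and this is optimal.

### 3.2 THE FLOOR

**Theorem 2 (Floors).** *In the setting of Section 2, fix $\sigma\in(0,1]$. As $m\to\infty$,*

$$\epsilon_{\rm cvx}(m)=\Theta\Big(\sigma\sqrt{\tfrac{\log m}{m}}\Big),\qquad \epsilon_+(m)=\Theta\Big(\tfrac{\sigma\log m}{m}\Big),\qquad \epsilon_\pm(m)=e^{-(\pi+o(1))\sqrt m}.$$

**Main ideas of the proofs.** Let $A,B$ be the expected weights, so that $B/A$ acts as a Lagrange multiplier. At constraint value $x\gg\epsilon$, it must be about $1/x$ or larger to overcome a steep objective. At value $-x$, it must be about $\epsilon/x$ or smaller to let a shallow objective make progress. It must therefore change by a factor of about $1/\epsilon$ between $-x$ and $x$, at every scale.

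We construct convex clients for which $A$ and $B$ are polynomials of degree at most $m$ in the constraint value. The three floors reflect how quickly their ratio can change in each class. The horizon enters because expected weights below $1/T$ have no effect on the run.

## 4 AN EXAMPLE WITH HALF PARTICIPATION

The population in Theorem 1 grows with $T$. For the rules in [1], a small population suffices. Let $\hat G$ be the mean report.

**Proposition 1.** *Let $b=\phi(\hat G)$ and $a=1-b$, where $\phi:\mathbb R\to[0,1]$ is nondecreasing. Suppose $\epsilon\le c\sigma$ and $K\ge C$. There is a one-dimensional instance with $n=2m$ affine clients on which Algorithm 1 fails with probability at least $0.99$. The same instance works for all $T$, all $E$, both cohort options, and all step sizes satisfying (2).*

This covers hard switching at any threshold and soft switching at any threshold and sharpness. All clients in the example have identical gradients, so the failure involves no client drift.

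## 5 CONCLUSION, LIMITATIONS, AND FUTURE WORKS

Within our model, changing the switching rule cannot improve the order of FedSGM's sampling error in polynomially many rounds. Longer runs can reduce it to $e^{-(\pi+o(1))\sqrt m}$, and no further.

The lower bounds concern one rule used throughout the run, under (2). They do not cover rules that change with time, inspect gradients, or retain past reports as in [4]. The upper bounds use bounded heterogeneity, and we have not optimized constants other than $\pi$. It remains open whether the general lower bounds hold with a population size independent of $T$.

# APPENDIX

Throughout, $\epsilon\le c\sigma\le c$, so $L$ and $\sigma/\epsilon$ exceed any required absolute constant.

## A LEMMAS

### A.1 TRAPPING THE ITERATES

Set

$$\omega=L^{-10},\qquad \ell=\frac\omega{100},\qquad x_0=\frac{24\epsilon}\sigma,\qquad x_1=\min\Big\{\frac1{45},\frac{\ell}{3\sigma}\Big\},\qquad\Lambda=\log\frac{\ell}{48\epsilon}.$$

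Then $x_1/x_0\ge\sqrt{\sigma/\epsilon}$ and $\Lambda=L-O(\log L)\ge L/2$. Write $I(x)=[(1-5\omega)x,(1+5\omega)x]$.

**Lemma 1 (Barrier).** *Let $(w_t)$ be a real adapted process with $w_0=0$ and $|w_{t+1}-w_t|\le\ell\eta_t$, where (2) holds. Suppose $\mathbb E[w_{t+1}-w_t\mid\mathcal F_t]\ge-e_t$ whenever $|w_t|\le\omega$, where $e_t\ge0$ and $\sum e_t\le2\ell$. Then $\min_t w_t\ge-\omega$ with probability at least $0.99$.*

*Proof.* Sum the centered increments over the rounds with $|w_t|\le\omega$. This martingale has total variance at most $\ell^2$. By Kolmogorov's inequality, it stays in $[-10\ell,10\ell]$ with probability at least $0.99$.

On that event, suppose $t_1$ is the first time with $w_t<-\omega$. Let $t_0<t_1$ be the last earlier time with $w_t\ge0$. All iterates strictly between these times lie in $[-\omega,0)$. Hence $w_{t_1}\ge w_{t_0+1}-20\ell-2\ell\ge-23\ell$, a contradiction. ∎

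**The polynomials of a rule.** For $|\theta|\le1/2$, let $\mathbb E_\theta$ denote expectation when the reports are $\sigma y_i/2$, with the $y_i$ independent and of density

$$p_\theta(y)=(1+\theta y)/2\quad\text{on }[-1,1].$$

We regard $a,b$ as functions of $y_1,\dots,y_m$, averaged over the rule's own randomness. For an independent cohort, put $\tilde b=b$. For a shared cohort, let $\tilde b$ be the expectation of $b$ after a uniformly chosen coordinate is redrawn from the density $\frac34(1-y^2)$. Define

$$A(\theta)=\mathbb E_\theta a\pm\delta,\qquad B(\theta)=\mathbb E_\theta\tilde b\pm\delta,\qquad\delta=\frac1{2T}.$$

Each sign is that of the corresponding expectation at $\theta=0$, with plus in case of zero.

For $|h|\le1$, the expression $\mathbb E_zh=\mathbb E_0[h\prod_i(1+zy_i)]$ is a polynomial in $z\in\mathbb C$. Cauchy–Schwarz bounds its modulus by $(1+|z|^2/3)^{m/2}$. Hence each $F\in\{A,B\}$ satisfies

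$$\deg F\le m,\qquad |F(0)|\ge\delta,\qquad|F(z)|\le2e^{m|z|^2/6}.\tag{3}$$

**Lemma 2 (Hard instances).** *Let $x\in[x_0,x_1]$, and suppose one of the following holds.*

*(i) On $I(x)$, $A$ has no zero and $|B|\le\frac{\ell}{\sigma x}|A|$.*

*(ii) On $-I(x)$, $B$ has no zero and $|B|\ge\frac{48\epsilon}{\sigma x}|A|$.*

*Then for every $E$, all step sizes satisfying (2), and every $n\ge C(m^2T^2+\sigma^2/\epsilon^2)$, the run fails with probability at least $0.9$ on some one-dimensional instance.*

*Proof.* **The clients.** For $u\in[-1,1]$, let $y(\theta,u)\in[-1,1]$ be the unique solution of

$$y+\theta(y^2-1)/2=u.$$

If $u$ is uniform, then $y$ has density $p_\theta$ and mean $\theta/3$. Implicit differentiation gives

$$y_\theta=\frac{1-y^2}{2(1+\theta y)}\in[0,1],\qquad |y_{\theta\theta}|=y_\theta\frac{|2y+\theta y_\theta|}{1+\theta y}\le5y_\theta.$$

Take $\mathcal X=[-\frac12,\frac12]$ and $w_0=0$. Put

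$$\theta(w)=\begin{cases}x\,(1+4w+2w^2)&\text{in case (i)},\\ x\,(-1+w+w^2/2)&\text{in case (ii)},\end{cases}\qquad g_u(w)=\frac\sigma2\,y(\theta(w),u).$$

On $\mathcal X$ we have $|\theta|\le1/2$, $x/2\le\theta'\le6x$, and $5(\theta')^2\le\theta''\le4x$. Therefore

$$|g_u|\le\sigma/2,\qquad0\le g_u'\le\ell,\qquad0\le g_u''\le2\ell.$$

Extend every $g_u$ with slope $0$ to the left of $\mathcal X$ and slope $\ell$ to the right. These functions are convex, $1$-Lipschitz, and within $\sigma$ of each other. Their mean on $\mathcal X$ is $\bar g=\sigma\theta/6$. Every client has objective $\kappa w$, with $|\kappa|\le\ell$ chosen below.

**The drift.** First suppose that each newly sampled client has a fresh uniform $u$. The expected cohort average of $b\,g_u'(w)$ is then $\bar g'(w)\,\mathbb E_{\theta(w)}\tilde b$. For an independent cohort this is immediate. For a shared cohort it follows from $y_\theta\,p_\theta(y)=\frac13\cdot\frac34(1-y^2)$.

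Every round moves the model by at most $\ell\eta_t$. If $|w_t|\le\omega$, all local iterates remain in $\mathcal X$ and projection is inactive. The conditional mean of $w_{t+1}-w_t$ is then

$$-\eta_t\big[\kappa A(\theta(w_t))+\bar g'(w_t)B(\theta(w_t))\big],\tag{4}$$

up to an error of at most $2\ell\delta\eta_t+2\ell^2\eta_t^2$. The two terms account for the shifts by $\delta$ and for the local steps. By (2), the errors sum to at most $2\ell$. Moreover, $\theta(w_t)$ lies in $I(x)$ in case (i) and in $-I(x)$ in case (ii).

In case (i), take $\kappa=-\ell\operatorname{sgn}A$, using the sign on $I(x)$. Since $\bar g'\le\sigma x$, expression (4) is nonnegative. By Lemma 1, all iterates are at least $-\omega$ with probability at least $0.99$. Here $\bar g(-\omega)\ge3\epsilon$ and $\bar g(-1/2)\le-2\epsilon$.

In case (ii), let $s$ be the sign of $B$ on $-I(x)$, and take $\kappa=-4\epsilon s$. Since $\bar g'\ge\sigma x/12$, Lemma 1 applies to $-sw_t$. Thus $sw_t\le\omega$ for all $t$ with probability at least $0.99$. Here $\bar g(1/2)\le-3\epsilon/2$. Every point with $sw\le\omega$ has objective more than $\epsilon$ above that of $s/2$.

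**A finite population.** Draw $u_1,\dots,u_n$ independently and set $g_j=g_{u_j}$. The probability that two separately sampled cohorts overlap is at most $(2mT)^2/n\le0.01$. Conditional on no overlap, the run has the law just analyzed.

By Chebyshev's inequality, with probability at least $0.99$ we have $|g-\bar g|\le\epsilon$ at $-1/2$, $-\omega$, and $1/2$. So some fixed population has this property and is trapped with probability at least $0.97$.

Its constraint $g$ is nondecreasing. In case (i), the problem is feasible but $g>\epsilon$ on $[-\omega,1/2]$. In case (ii), all of $\mathcal X$ is feasible, so $w^*=s/2$. In both cases the trapped run fails. ∎

For a successful configuration, both (i) and (ii) must be false. This gives the following necessary condition, where $\operatorname{osc}$ denotes maximum minus minimum:

$$\operatorname*{osc}_{I(x)\cup-I(x)}\log|B/A|>\Lambda\quad\text{for every }x\in[x_0,x_1]\text{ such that }AB\text{ has no zero on }\pm I(x).\tag{5}$$

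### A.2 HOW FAST THE WEIGHTS CAN CHANGE

**Lemma 3 (Nonnegative weights).** *For a nonnegative rule, $F\in\{A,B\}$, and $|\theta|\le1/2$,*

$$|(\log F)'|\le\min\big\{2m,\sqrt{8m\log(2/F)}\big\}.$$

*Proof.* Write $F=\mathbb E_\theta h$ with $0<h<2$. The score $S=\sum_i y_i/(1+\theta y_i)$ is a sum of independent centered variables in $[-2,2]$. We have $(\log F)'=\mathbb E_QS$, where $Q$ has density $h/F$ relative to the law of the reports. This gives the first bound.

By Jensen's inequality and Hoeffding's lemma, $\lambda\mathbb E_QS\le\log(2/F)+2m\lambda^2$ for all real $\lambda$. Optimizing over $\lambda$ gives the second. ∎

Following Newman [8], we use the function $\psi(s)=\log\coth(|s|/2)$. It decreases in $|s|$. The expansion $\psi(s)=2\sum_{j\text{ odd}}e^{-j|s|}/j$ gives $\int_{\mathbb R}\psi=\pi^2/2$.

**Lemma 4 (A scale with little variation).** *Let $z_1,\dots,z_k$ be nonzero complex numbers, with $k\le L^4$, and let $J\ge1$. There is $x\in[x_0,x_0e^J]$ such that $\pm I(x)$ contain no $z_i$ and*

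$$\sum_i\operatorname*{osc}_{\theta\in I(x)\cup-I(x)}\log|\theta-z_i|\le\frac{\pi^2k}{2J-1}+1.$$

*Proof.* Use the measure $dx/x$. Discard all $x$ with $|\log(x/|z_i|)|\le L^{-5}$ for some $i$. This removes measure at most $2/L\le1/2$.

For the remaining $x$, we have $|\pm x-z_i|\ge xL^{-5}/2$. On each of the two intervals, $\log|\theta-z_i|$ is thus within $20L^{-5}$ of its value at the center. These deviations contribute at most $40/L\le1$ in total. For the centers,

$$\Big|\log\frac{|x-z_i|}{|x+z_i|}\Big|\le\psi\big(\log(x/|z_i|)\big).$$

The sum of the right sides has integral at most $\pi^2k/2$. Average it over the remaining set, whose measure is at least $J-1/2$. ∎

### A.3 A SUFFICIENT CONDITION FOR CONVERGENCE

Here and in Appendix B.2, $A$ and $B$ denote the actual expected weights at a point $w$, without any shift.

**Lemma 5.** *Let $\alpha,\mu\in(0,1]$. Suppose that at every $w\in\mathcal X$,*

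$$A,B\ge0,\qquad\alpha A+B\max\{g,-1\}\ge\mu,\qquad Bg\ge2A\ \text{ if }g>\alpha.\tag{6}$$

*Use $E=1$, an independent cohort, $T\ge C(\mu\alpha)^{-2}$, and $\eta_t=T^{-1/2}$. With probability at least $0.9$, the point $\sum a_tw_t/\sum a_t$ is defined, and its projection onto the convex hull of the iterates is a $2\alpha$-solution.*

*Proof.* Let $\nu_t$ be the averaged direction, so $\|\nu_t\|\le1$. For a nonempty closed convex $S\subseteq\mathcal X$, put $p_t=w_t-\Pi_Sw_t$. Nonexpansiveness of projection gives

$$\|p_{t+1}\|^2\le\|p_t\|^2-2\eta_t\langle\nu_t,p_t\rangle+\eta_t^2.$$

Hence $\sum\langle\nu_t,p_t\rangle\le\sqrt T$. Chebyshev's inequality for martingales gives, with probability at least $0.99$,

$$\sum_t\langle A_t\nabla f(w_t)+B_t\nabla g(w_t),p_t\rangle\le R:=11\sqrt T\le\mu\alpha T/20.\tag{7}$$

Likewise, $|\sum(a_t-A_t)|\le R$ and $\|\sum(a_t-A_t)(w_t-w_0)\|\le R$ each hold with probability at least $0.99$. We use these two events and two instances of (7).

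**Objective.** Take $S=\{w^*\}$. Since $g(w_t)-g(w^*)\ge\max\{g(w_t),-1\}$, convexity and (6) give

$$\sum_tA_t\big(f(w_t)-f(w^*)-\alpha\big)\le R-\mu T\le-\mu T/2.$$

Each bracket is at least $-2$, so $\Sigma:=\sum A_t\ge\mu T/4$. The point $\tilde w=\sum A_tw_t/\Sigma$ has objective gap at most $\alpha$.

**Feasibility.** Take $S=\{w\in\mathcal X:g(w)\le\alpha\}$ and write $g_t=g(w_t)\le1$. If $g_t\le\alpha$, the summand in (7) is zero. Otherwise, moving toward $w^*$ shows that $\|p_t\|\le(g_t-\alpha)/g_t$. The summand is then at least

$$(g_t-\alpha)(B_t-A_t/g_t)\ge A_t(g_t-\alpha).$$

Thus $g(\tilde w)\le\alpha+R/\Sigma\le6\alpha/5$.

**Output.** We have $\sum a_t\ge\Sigma-R>0$, and $\sum a_tw_t/\sum a_t$ is within $2R/(\Sigma-R)\le\alpha/2$ of $\tilde w$. Projection onto the convex hull cannot increase this distance. ∎

## B PROOFS OF THEOREMS

### B.1 LOWER BOUNDS IN THEOREM 1

Fix $n\ge C(m^2T^2+\sigma^2/\epsilon^2)$ and a configuration that succeeds with probability at least $1/2$ on every instance.

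**Convex weights.** Here $0<A,B<2$. We also have $B\ge1-3A$. For a shared cohort, this uses $\frac34(1-y^2)\le3p_\theta(y)$.

Apply Lemma 2 at $x_0$. Since (ii) is false, $B<2A$ somewhere on $-I(x_0)$, and there $A>1/5$. Since (i) is false, $A<48\epsilon/\ell\le\sqrt\epsilon$ somewhere on $I(x_0)$. By Lemma 3, the function $\sqrt{\log(2/A)}$ is $\sqrt{2m}$-Lipschitz. Therefore

$$\sqrt{L/2}-\sqrt{\log10}\le4x_0\sqrt{2m}.$$

This forces $m\ge c\sigma^2L/\epsilon^2$, whatever $T$ is.

**Nonnegative weights.** Here $A,B\ge\delta$. Condition (5) at $x_0$ and Lemma 3 give

$$L/2\le8x_0\min\big\{2m,\sqrt{8m\log(4T)}\big\}.$$

Hence $m\ge c\sigma L/\epsilon$ and $\log(4T)\ge cKL$.

**Signed weights: participation.** Put $J_1=\log(x_1/x_0)$. If $m\le L^3$, apply Lemma 4 with $J=J_1$ to the at most $2m$ zeros of $A$ and $B$. Together with (5), this gives

$$m\ge\pi^{-2}\big(J_1-\tfrac12\big)(\Lambda-1).\tag{8}$$

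If $m>L^3$, then (8) holds trivially. In particular, $m\ge cL\log(\sigma/\epsilon)\ge L$.

**Signed weights: rounds.** Since $m\ge L$, we have $K\le\epsilon^{-2}$ and $L\log^2K\le4L^3$. We may therefore assume $\log T\le L^3$. Set

$$R=\sqrt{L/m}\le1,\qquad J=\tfrac13\log\frac R{x_0}=\tfrac13\log\frac{\sqrt K}{24},\qquad\rho=Re^{-J}.$$

For $K\ge C$ we have $J\ge2$. Also $e^J\le(\sigma/\epsilon)^{1/3}$, so $x_0e^J\le x_1$.

Let $M=2e^{L/6}$ and $v=\log(M/\delta)=L/6+\log(4T)$. By (3), each $F\in\{A,B\}$ has modulus at most $M$ on $|z|\le R$. Let $z_1,\dots,z_k$ be its zeros in $|z|\le\rho$, with multiplicity. Jensen's formula gives $k\le v/J$. Factor

$$F(z)=F_1(z)\prod_{i=1}^k\frac{z-z_i}R.$$

By the maximum principle, $|F_1|\le2^kM$ on $|z|\le R$. Also $|F_1(0)|\ge\delta$. Thus $\log(2^kM/|F_1|)$ is nonnegative and harmonic on $|z|<\rho$, with value at most $2v$ at zero. Harnack's inequality bounds its oscillation on the disc $|z|\le2x_0e^J=2\rho e^{-J}$ by $24ve^{-J}$.

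Apply Lemma 4 to the at most $2v/J\le L^4$ zeros extracted from $A$ and $B$. Condition (5) yields

$$\frac L2\le\frac{2\pi^2v}{J(2J-1)}+1+48ve^{-J}\le1+\frac{Cv}{J^2}.$$

Therefore $v\ge cLJ^2$. For $K\ge C$, this gives $\log T\ge cL\log^2K$. ∎

### B.2 UPPER BOUNDS AND THE SHARP CONSTANT

We may treat the reports as independent. Indeed, the rule can draw $m$ independent uniform labels from $\{1,\dots,n\}$ and replace the $i$th distinct label by the $i$th sampled client. This produces independent reports $Y_1,\dots,Y_m$ with mean $g$ and $|Y_i-g|\le\sigma$.

Each construction below achieves accuracy at most $6\epsilon$. Replacing $\epsilon$ by $\epsilon/6$ gives the stated results.

**Convex weights.** Take $a=\mathbb 1\{\hat G\le\epsilon/2\}$ and $b=1-a$. If $K\le c$, Hoeffding's inequality gives $B\le\epsilon/4$ for $g\le\epsilon/4$, and $A\le\epsilon/4$ for $g>\epsilon$. Thus (6) holds with $\alpha=\epsilon$ and $\mu=\epsilon/4$.

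**A common construction for the trade-offs.** Let $K\ge1$, $m_1=\lfloor m/2\rfloor\ge m/3$, and $r=\min\{\sigma,C_1K\epsilon\}$, where $C_1$ is a large constant. Let $\hat G$ now be the mean of the first $m_1$ reports. Suppose a polynomial $P$ satisfies

$$P(x)\ge1,\quad0\le P(-x)\le P(x)\ \text{ on }[0,2r],\qquad P(-x)\le\epsilon^2P(x)\ \text{ on }[\epsilon,2r].\tag{9}$$

Suppose the next $m_1$ reports give estimators $U_\pm$ with $\mathbb EU_\pm=P(\pm g)$ and $\mathbb EU_\pm^2\le H$ whenever $|g|\le2r$. Here $H\ge1$, and we require

$$4L+\log H\le C_1^2KL/6.\tag{10}$$

Each one-sided deviation of $\hat G$ from $g$ by more than $r$ then has probability at most $\epsilon^4/H$. If $r=\sigma$, the probability is zero. Otherwise this follows from Hoeffding's inequality and (10).

Put $M=H/\epsilon^2$ and use the rule $(a',b')/(4M)$, where

$$\begin{aligned}a'&=\mathbb 1\{|\hat G|\le r\}\,\mathrm{clip}_M(U_-)+\mathbb 1\{\hat G<-r\}+2\epsilon^2,\\ b'&=\mathbb 1\{|\hat G|\le r\}\,\mathrm{clip}_M(U_+)+\mathbb 1\{\hat G>r\}+2\epsilon^2.\end{aligned}$$

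For $|g|\le2r$, clipping changes each mean by at most $H/M=\epsilon^2$. For $|g|>2r$, each clipped term contributes at most $M\epsilon^4/H=\epsilon^2$ in absolute value.

Let $\chi=\mathbb P(|\hat G|\le r)\,\mathbb 1\{|g|\le2r\}$. By independence of the two halves, the means of $a',b'$ are

$$A'=\chi P(-g)+\mathbb P(\hat G<-r)+e_a,\qquad B'=\chi P(g)+\mathbb P(\hat G>r)+e_b,$$

with $e_a,e_b\in[\epsilon^2,3\epsilon^2]$. From (9) and the tail bound, we obtain:

- $A',B'\ge\epsilon^2$ everywhere;
- $B'\ge1/2$ and $A'\le2B'$ for $g\ge0$;
- $A'\le9\epsilon^2B'$ for $g\ge\epsilon$.

The last two statements also hold with $g$ negated and $A',B'$ exchanged. Hence (6) holds with $\alpha=3\epsilon$ and $\mu=\epsilon^3/(4M)$. Lemma 5 gives success with

$$\log T=O(L+\log H).\tag{11}$$

**Nonnegative weights.** If $m\ge C\sigma L/\epsilon$, then $\lambda:=L/(m_1\epsilon)\le1/(3\sigma)$. Take

$$P(x)=(1+\lambda x)^{m_1},\qquad U_\pm=\prod_{i=m_1+1}^{2m_1}\max\{0,1\pm\lambda Y_i\}.$$

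For $|g|\le2r$ we have $|Y_i|\le3\sigma$, so no factor is truncated and the estimators are unbiased. Property (9) follows from $P(-x)/P(x)\le e^{-2m_1\lambda x}$. Moreover,

$$\log\mathbb EU_\pm^2\le4m_1\lambda r+m_1\lambda^2\sigma^2\le(4C_1+3)KL=:\log H.$$

Thus (10) holds for large $C_1$, and (11) gives $\log T=O(KL)$.

**Signed weights.** Define

$$Q_r(x)=\prod_{i=0}^{\lceil\log_2(2r/\epsilon)\rceil}\Big(1+\frac{x}{2^i\epsilon}\Big).$$

For $x>0$, we have $|Q_r(-x)|<Q_r(x)$. For $x\in[\epsilon,2r]$, some $x/(2^i\epsilon)$ lies in $[1,2]$, so

$$|Q_r(-x)|\le Q_r(x)/3.\tag{12}$$

Hence $P=Q_r^{2\lceil L\rceil}$ satisfies (9). Its degree $k$ is at most $CL\log(2r/\epsilon)$, which is at most $m_1$ under the hypothesis of Theorem 1.

Split the second half of the reports into $k$ disjoint blocks of size $\lfloor m_1/k\rfloor$. Form $U_\pm$ by substituting a different block mean into each linear factor of $P(\pm x)$. These estimators are unbiased.

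Each block mean has variance at most $\min\{\sigma^2,6kK\epsilon^2/L\}\le Cr^2$. Each factor therefore has second moment at most $C(r/\epsilon)^2$. We can take $\log H=CL\log^2(2C_1K)$, with $C$ independent of $C_1$. Thus (10) holds for large $C_1$, and (11) gives $\log T=O(L\log^2(2K))$. This completes the proof of Theorem 1. ∎

**Proof of Theorem 2.** The first two floors follow by solving the thresholds of Theorem 1 for $\epsilon$. For fixed $\sigma$, inequality (8) shows that signed rules need $m\ge(1-o(1))L^2/\pi^2$. It remains to match this constant.

Fix $\zeta>0$. Put $h=2\pi^2/((1+\zeta)L)$ and $k=\lceil h^{-1}\log(4L^2/\epsilon)\rceil$, and define

$$N(x)=\prod_{i=0}^k(1+x/r_i),\qquad r_i=\epsilon e^{ih}/L.$$

For $x\in[\epsilon,4]$, the grid $\{\log r_i\}$ has spacing $h$ and extends at least $\log L$ to each side of $\log x$. Since $\psi$ decreases in $|s|$,

$$\log\frac{N(x)^2}{N(-x)^2}=2\sum_i\psi\big(\log(x/r_i)\big)\ge\frac4h\int_h^{\log L}\psi=(1+\zeta-o(1))\frac L2.$$

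So for small $\epsilon$, we have $N(x)^2\ge4\epsilon^{-1/2}N(-x)^2$ on $[\epsilon,4]$.

Let $W_0(x)=Q_2(x)+Q_2(-x)$ and $W_1(x)=x\,(Q_2(x)-Q_2(-x))$. Then $W_0>0$ everywhere, and $W_1>0$ except at zero. By (12), $W_1/W_0\in[|x|/2,2|x|]$ for $\epsilon\le|x|\le4$. The nonnegative polynomials

$$A(x)=N(-x)^2W_1(x),\qquad B(x)=\sqrt\epsilon\,N(x)^2W_0(x)$$

have degree at most $(1+\zeta+o(1))L^2/\pi^2$ and satisfy

$$xB\ge2A\ \text{ on }[\epsilon,4],\qquad|x|B\le\epsilon A/2\ \text{ on }[-4,-\epsilon].\tag{13}$$

Also $A>0$ for $x<0$, and $B>0$ for $x\ge0$.

Put $Z_i=\mathrm{clip}_3(Y_i)-\epsilon$ and $x=\mathbb EZ_i$. If $g\ge-2$, then $x=g-\epsilon$. If $g<-2$, then $x\in[-4,-2]$. When $m$ is at least the degree, replacing each monomial $x^j$ by $Z_1\cdots Z_j$ gives bounded unbiased estimators of $A(x)$ and $B(x)$. A common positive rescaling makes them a rule.

We check (6) with $\alpha=2\epsilon$. Its last condition follows from (13). For $g\le0$, its middle expression is at least $\epsilon A(x)$, which is bounded away from zero on $[-4,-\epsilon]$. For $g\ge0$, it equals $2\epsilon A(x)+(x+\epsilon)B(x)$, which is continuous and positive on $[-\epsilon,4]$. So (6) holds for some $\mu>0$ depending only on $\epsilon$ and $\zeta$.

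By Lemma 5, $T_\pm<\infty$ whenever $m\ge(1+2\zeta)L^2/\pi^2$ and $\epsilon$ is small. Since $\zeta$ is arbitrary, $\log(1/\epsilon_\pm(m))=(\pi+o(1))\sqrt m$. ∎

### B.3 PROOF OF PROPOSITION 1

Take $\mathcal X=[-\frac12,\frac12]$ and $w_0=0$. All clients have objective $f$. Half have constraint $g+\sigma$, and half have $g-\sigma$. The error $Z=\hat G-g$ is symmetric and equals $\sigma(2k-m)/m$ with probability

$$\binom mk^2\Big/\binom{2m}m\ge\frac c{\sqrt m}\,e^{-C(k-m/2)^2/m},$$

by Stirling's formula. There are at least $c\sqrt m$ integers $k\le m$ with $0\le k-m/2-10m\epsilon/\sigma\le\sqrt m$. Summing over them and using symmetry gives, for $K\ge C$,

$$\mathbb P(Z\le-20\epsilon)\ge c\,e^{-CL/K}\ge c\sqrt\epsilon.$$

**Case $\phi(-12\epsilon)\ge1/2$.** Take $g=12\epsilon(w-\frac12)$ and $f=-4\epsilon w$, so $w^*=1/2$. On $\mathcal X$, we have $\mathbb Eb\ge\frac12\mathbb P(Z\ge0)\ge\frac14$. The expected direction $12\epsilon\,\mathbb Eb-4\epsilon\,\mathbb Ea$ is nonnegative. By Lemma 1 applied to $-w_t$, all iterates stay at most $\omega$ with probability at least $0.99$. The objective gap there exceeds $\epsilon$.

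**Case $\phi(-12\epsilon)<1/2$.** Take $g=8\epsilon(w+\frac12)$ and $f=-\ell w$. On $\mathcal X$, we have $\mathbb Ea\ge\frac12\mathbb P(Z\le-20\epsilon)\ge8\epsilon/\ell$. The expected direction $8\epsilon\,\mathbb Eb-\ell\,\mathbb Ea$ is nonpositive. By Lemma 1, all iterates stay at least $-\omega$ with probability at least $0.99$. The constraint there exceeds $\epsilon$. ∎

## C RELATED WORKS

Switching between objective and constraint subgradients goes back to Polyak [6]. Lan and Zhou [2] analyze sampled constraints, and the trimmed-hinge soft rule comes from Upadhyay et al. [7]. The closest works are [1], [3], and [4]. In [4], momentum and STORM estimators give rates $\tilde O(T^{-1/4})$ and $\tilde O(T^{-1/3})$ at fixed participation. Theorem 2 shows that no rule in our model can match these vanishing guarantees. We know of no earlier lower bound over all such rules.

Several of our tools are classical. The polynomial form of an estimator's expectation underlies Halmos's theory of unbiased estimation [10]. Products $\prod(1+\lambda Y_i)$ are standard in inference by betting [11]. Geometrically spaced zeros and the integral of $\psi$ are Newman's tools for rational approximation of $|x|$ [8], and Vyacheslavov [9] determined the sharp order $e^{-\pi\sqrt m}$ for that problem. A similar gap between nonnegative and signed rational functions separates classical from quantum postselection [12, 13].

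The new steps here are the realization of these polynomials by convex clients, the necessary and sufficient conditions on expected weights, and the resulting thresholds and round bounds.
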